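\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Topology-Free Conformal Prediction: Validity under Every Aggregation, with Optimal Correction and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grid planners need circuit-level prediction intervals that remain valid when they are added up. Zhou and Zhu proved such a guarantee for one known two-level hierarchy. With $n$ calibration windows and strong mixing coefficients summing to at most $W$, their theorem lowers the nominal miscoverage by a term of order $(W\log^2n/n)^{1/3}$. They left deeper, changing and estimated hierarchies open. We give a calibration rule that never sees the hierarchy. Under the same assumption it is valid at level $\alpha$ for every nonnegative weighted sum of circuits, with an explicit correction of order $(1+W)/(n\alpha)$ that does not depend on the number of circuits. Every rule with bounded intervals needs a correction of order $W/(n\alpha)$. For bounded counts, a discounted version needs no mixing, and it controls long-run coverage for hierarchies that change or are estimated from the data. Finally, we determine the smallest expected width compatible with topology-free validity in large networks, for all marginal laws of finite variance, and show that a tuned version of the rule attains it. For Gaussian errors at $90\%$ coverage, this width exceeds that of the single-circuit interval by less than $7\%$.
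\end{abstract}

\section{Introduction}

Forecasts of distributed energy resource adoption are issued circuit by circuit, but many decisions concern totals. A utility may add installations over a substation, weight them by capacity, or regroup circuits after a reconfiguration. It would like to obtain an interval for each total by adding the endpoints of the intervals it has already published.

Two difficulties arise. Quantiles are not subadditive, so a sum of valid intervals may have no coverage at all. Forecast errors are also dependent over time, so the exchangeability argument behind conformal prediction does not apply.

\citet{zz} address both with Hierarchical Probabilistic Conformal Prediction (\texttt{HPCP}), which calibrates a quantile of the largest error among circuits sharing a substation. Their main theorem assumes stationary residuals whose strong mixing coefficients sum to at most $W$. It gives coverage $1-\alpha$ at each circuit and substation when the nominal miscoverage satisfies
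\begin{equation}\label{eq:old}
\hat\alpha\le\Big[1-\frac{1-\alpha}{1-e_n}-e_n\Big]_+,\qquad e_n=\Big(\frac{W\log^2n}{2n}\Big)^{1/3}.
\end{equation}
The hierarchy must be known and fixed, and sums across substations are not covered. Their conclusion asks for a score that stays valid under aggregation when the hierarchy changes or is estimated.

We propose Topology-Free Conformal Prediction (\texttt{TFCP}). Its score is the amount by which an outcome overshoots a base interval, and its margin is a random multiple of the \emph{mean} score. We prove three results.
\begin{enumerate}
\item[($i$)] Under the assumption of \citet{zz}, the intervals are valid for every nonnegative weighted sum of circuits, and hence for every hierarchy of any depth. The correction in \eqref{eq:old} falls to order $(1+W)/(n\alpha)$, which is optimal up to a constant when $W\ge1$ (Theorem~\ref{thm:val} and Proposition~\ref{prop:rate}).
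\item[($ii$)] For bounded counts, mixing can be dropped. A time-averaged guarantee also holds for arbitrary data and for hierarchies that are estimated and change occasionally (Theorem~\ref{thm:change}).
\item[($iii$)] The least possible expected width in a large network is an explicit functional of the marginal laws, and the method attains it (Theorem~\ref{thm:eff}).
\end{enumerate}
The key feature of the design is that calibration commutes with aggregation. A sum of margins is exactly the margin that would have been computed for the summed scores. Validity thus becomes a statement about one scalar sequence, and no union bound over aggregates is needed.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setup} states the objective. Section~\ref{sec:method} gives the algorithm and Section~\ref{sec:theory} its guarantees, which Section~\ref{sec:num} evaluates numerically. Proofs are in the appendices.

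\section{Related Works}\label{sec:lit}

Three lines of work are relevant: conformal prediction for dependent and hierarchical data, inference through Markov's inequality, and risk aggregation.

The rate $e_n$ under strong mixing comes from \citet{xu} and recurs in \citet{meyer}. Under the stronger condition of $\beta$-mixing, \citet{bp} improve on \citet{oliveira} and bound the coverage loss of split conformal prediction by $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$. For coefficients summing to $W$, this guarantees order $\sqrt{W/n}$. \citet{zp} reduce the loss for Markov and $\beta$-mixing data by thinning the calibration set. Under functional dependence, \citet{zhai} obtain order $n^{-1/3}$, or $n^{-1/2}$ with density conditions. \citet{gibbs} control time-averaged coverage for arbitrary sequences. These results each calibrate a single score. For hierarchical data, \citet{principato} use a known structure to shorten prediction regions. We know of no earlier finite-sample result that gives validity for all aggregates under temporal dependence without requiring joint coverage of all coordinates.

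Dividing a score by the mean score is the construction behind conformal e-values \citep{vovk,balinsky,gauthier}. Multiplying the threshold by a uniform variable is the randomized Markov inequality of \citet{rm}. \citet{wang} showed that a uniformly randomized threshold removes the factor of two lost in averaging dependent p-values. This is essentially our construction for known uniform marginals. We use these ideas as they stand. Our contribution is their application to unknown hierarchies, a sharp analysis under strong mixing without moment conditions, and matching lower bounds.

Expected shortfall is a subadditive upper bound on a quantile, with the variational formula of \citet{ru}. It is asymptotically the worst-case quantile of a large sum with given marginals \citep{pr,eww}. Theorem~\ref{thm:eff} is a counterpart for the expected width of arbitrary prediction rules. The relevant tail mass turns out to be twice as large, and the bound applies even when the circuits are in fact independent.

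\section{Problem Setup}\label{sec:setup}

Let $Y_j\in\R^K$ collect the outcomes on $K$ circuits in window $j$. Windows $1,\dots,n$ are used for calibration, and window $n+1$ is to be predicted. A fitted model provides a forecast $\bar y_j$, which in the setting of \citet{zz} we take to be the mean of their simulated outcomes. The residual is $Z_j=Y_j-\bar y_j$. Quantities computed from the training data are treated as fixed. Inequalities and positive parts of vectors are coordinatewise.

We seek bounds $\hat L\le\hat U$ in $\R^K$ such that
\begin{equation}\label{eq:goal}
\P\big(c^\top\hat L\le c^\top Y_{n+1}\le c^\top\hat U\big)\ge1-\alpha\qquad\text{for every }c\in\R_+^K.
\end{equation}
The circuit-level and substation-level requirements of \citet{zz} are the cases where $c$ is a unit vector or a column of the circuit--substation affiliation matrix $\mathbf C$. As in their work, the probability is marginal and refers to one aggregate at a time.

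\begin{example}[One installation per window]\label{ex}
Suppose the forecasts are zero and each window has one installation, on an independent, uniformly chosen circuit. Let there be $R>1/\hat\alpha$ substations of equal size. Each \texttt{HPCP} score vanishes with probability $1-1/R$, so for large $n$ all intervals equal $\{0\}$. The regional total, which is always one, is then never covered. Joint coverage of all circuits repairs this, but needs expected total width of order $K$. The method below satisfies \eqref{eq:goal} with expected total width of order $1/\alpha$.
\end{example}

\section{Methodology}\label{sec:method}

\subsection{Overshoot Scores}

Fix offsets $l\le u$ in $\R^K$, for instance residual quantiles from the training data. They define the base interval $[\bar y_j+l,\bar y_j+u]$. The upper and lower scores are the vectors
\begin{equation}\label{eq:score}
S_j^+=(Z_j-u)_+,\qquad S_j^-=(l-Z_j)_+.
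\end{equation}
The offsets affect the width of the final intervals, but validity holds for any choice.

\subsection{Topology-Free Conformal Prediction}

Split the nominal miscoverage as $\hat\alpha=\alpha_++\alpha_-$ with $\alpha_\pm>0$. Algorithm~\ref{alg} widens the base interval in proportion to the mean scores. It takes $O(nK)$ operations and does not use $\mathbf C$.

\begin{algorithm}[h]
\caption{Topology-Free Conformal Prediction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Residuals $Z_1,\dots,Z_n$, forecast $\bar y_{n+1}$, offsets $l\le u$, levels $\alpha_\pm$.
\STATE Compute $A^\pm=n^{-1}\sum_{j=1}^nS_j^\pm$ from \eqref{eq:score}.
\STATE Draw one $\xi\sim\mathrm{Uniform}(0,1)$, independent of the data and shared by all circuits.
\STATE Return $\hat L=\bar y_{n+1}+l-\xi A^-/\alpha_-$ and $\hat U=\bar y_{n+1}+u+\xi A^+/\alpha_+$.
\end{algorithmic}
\end{algorithm}

Setting $\xi=1$ gives a deterministic rule. Its intervals are wider, so it inherits every coverage guarantee below.

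\subsection{Discounted Calibration}\label{sec:disc}

Suppose that $S_j^\pm\le B$ for a known $B\in(0,\infty)^K$. For adoption counts, such a bound follows from the number of customers on each circuit. Given $\gamma>0$ and $\epsilon\ge0$, put
\[
A_0^\pm=B,\qquad A_j^\pm=\frac{A_{j-1}^\pm+\gamma S_j^\pm}{1+\gamma}.
\]
The \emph{discounted rule} predicts window $j$ as in Algorithm~\ref{alg}, with $A_{j-1}^\pm+\epsilon B$ in place of $A^\pm$ and a fresh uniform variable $\xi_j$.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Coverage Validity}

\begin{assumption}[Strong mixing]\label{ass}
The sequence $(Z_j)_{j\ge1}$ is stationary and $\sum_{k\ge1}w_k\le W$, where
\[
w_k=\sup\big\{|\P(E\cap F)-\P(E)\P(F)|:\ j\ge1,\ E\in\sigma(Z_i:i\le j),\ F\in\sigma(Z_i:i\ge j+k)\big\}.
\]
\end{assumption}
This follows from Assumption~1 of \citet{zz}, because $Z_j$ is the average of their residuals in window $j$. No moment or continuity condition is imposed.

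\begin{theorem}[Validity]\label{thm:val}
Let Assumption~\ref{ass} hold and put $D=5+76W$. For every $K$, all offsets and every $c\in\R_+^K$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\P\big(c^\top Y_{n+1}\notin[c^\top\hat L,c^\top\hat U]\big)\le\hat\alpha+\frac{D}{4n}\Big(\frac1{\alpha_+}+\frac1{\alpha_-}\Big).
\end{equation}
In particular, if $n\ge4D/\alpha^2$ and $\alpha_\pm=\hat\alpha/2$, then \eqref{eq:goal} holds whenever
\begin{equation}\label{eq:new}
\hat\alpha\le\alpha-\frac{2D}{n\alpha}.
\end{equation}
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:val}. After averaging over $\xi$, the bound on the miss probability is a concave function of the reciprocal mean score. The fluctuation of order $n^{-1/2}$ then enters only through a variance and through covariances with the test score, all of order $1/n$. Truncating the scores at several levels removes the need for moments and gives the correct dependence on $\alpha$.
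\end{remark}

\begin{remark}[Nonlinear aggregation]\label{rem:nonlin}
Let $g=\chi\circ g_0$, where $\chi$ is nondecreasing and $g_0$ is differentiable with $c\le\nabla g_0\le\kappa c$ for some $c\in\R_+^K$ and $\kappa\ge1$. Then \eqref{eq:main} holds for $g(Y_{n+1})$ and $[g(\hat L),g(\hat U)]$, with $\kappa\alpha_\pm$ in place of $\alpha_\pm$ throughout its right side. A sigmoid of a weighted sum has $\kappa=1$ and incurs no loss.
\end{remark}

The order of the correction cannot be improved, even for one circuit. In all lower bounds the forecasts are zero, and a \emph{rule} is any possibly randomized map from $Z_1,\dots,Z_n$ to bounds $\hat L\le\hat U$.

\begin{proposition}[Optimal correction]\label{prop:rate}
Let $K=1$, and consider a rule whose interval is almost surely bounded for every input. Let $\alpha_0$ be its miscoverage under some i.i.d.\ law. If $\alpha_0\le1/4$ and $n\alpha_0^2\ge\max\{1,2W\}$, then its miscoverage is at least
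\[
\alpha_0+\frac{W}{10n\alpha_0}
\]
for some process satisfying Assumption~\ref{ass}.
\end{proposition}

A rule that is valid on the whole class must therefore overcover by order $W/(n\alpha)$ on every i.i.d.\ law. Algorithm~\ref{alg} does use its full nominal miscoverage on some i.i.d.\ laws (Appendix~\ref{app:rate}), so the two bounds match up to a constant when $W\ge1$. The construction uses very large residuals. When these are excluded, mixing is unnecessary and the hierarchy may depend on the data.

\begin{theorem}[No mixing; changing and estimated hierarchies]\label{thm:change}
Suppose $S_j^\pm\le B$ for all $j$, and use the discounted rule.
\begin{enumerate}
\item[(a)] If $(Z_j)$ is stationary, then \eqref{eq:goal} holds for every $n$ whenever $\hat\alpha\le\alpha-\gamma$.
\item[(b)] Let $\epsilon>0$. Let $Z_1,\dots,Z_T$ and $c_1,\dots,c_T\in\R_+^K$ be arbitrary random vectors such that $\xi_j$ is independent of $(Z_1,\dots,Z_j,c_j)$ for each $j$. Put $N=1+\#\{j<T:c_{j+1}\ne c_j\}$. Then
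\[
\frac1T\sum_{j=1}^T\P\big(c_j^\top Y_j\notin[c_j^\top\hat L_j,c_j^\top\hat U_j]\big)\le(\hat\alpha+\gamma)\Big(1+\frac{\E N\,\log(1+1/\epsilon)}{\gamma T}\Big).
\]
With $\xi_j=1$, the same bound, with $N$ in place of $\E N$, holds for the realized fraction of misses along every sequence of data and weights.
\end{enumerate}
\end{theorem}

In (a), the choice $\gamma=2\log n/n$ and $\epsilon=0$ leaves weight at most $1/n$ on the initial value $B$, and $W$ plays no role. In (b), the weights may be estimated by any method from the same data used for calibration. Only the number of changes enters the bound. The proof is in Appendix~\ref{app:change}.

\subsection{Prediction Efficiency}

We use the width criterion of \citet{zz}, namely $V=K^{-1}\sum_k\E[\hat U_k-\hat L_k]$. Let $F_k$ be the law of the residual on circuit $k$. For Algorithm~\ref{alg} and every $n$,
\begin{equation}\label{eq:width}
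V=\frac1K\sum_{k=1}^K\Big\{u_k-l_k+\frac{\E(Z_{1,k}-u_k)_+}{2\alpha_+}+\frac{\E(l_k-Z_{1,k})_+}{2\alpha_-}\Big\}.
\end{equation}
This depends only on the marginals. When $\alpha_+=\alpha_-$, it is the expected interval score \citep{gr} of the base interval at level $2\hat\alpha$.

Write $Q=K^{-1}\sum_kF_k^{-1}$ for the average quantile function. For $p,q\in(0,1]$, define
\[
m^+(p)=\frac1p\int_{1-p}^1Q,\qquad m^-(q)=\frac1q\int_0^qQ,\qquad\omega(p,q)=m^+(p)-m^-(q).
\]
If $p+q\le1$, the formula of \citet{ru} shows that \eqref{eq:width} equals $\omega(p,q)$ for the tuning
\begin{equation}\label{eq:tune}
\alpha_+=p/2,\qquad\alpha_-=q/2,\qquad u_k=F_k^{-1}(1-p),\qquad l_k=F_k^{-1}(q).
\end{equation}
Optimizing over finitely supported random pairs $(p,q)\in(0,1]^2$ gives
\[
\Omega(\alpha)=\inf\big\{\E\,\omega(p,q):\ \E(p+q)\le2\alpha\big\}.
\]

\begin{theorem}[Efficiency]\label{thm:eff}
Let $\alpha\in(0,1)$, and let $F_1,\dots,F_K$ have finite variances with average $\sigma^2$.
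\begin{enumerate}
\item[(a)] Fix $W$ and $\eta>0$. For all $n\ge n_0(Q,\alpha,W,\eta)$, a finite mixture of tunings of Algorithm~\ref{alg} and the zero-width interval satisfies \eqref{eq:goal} for every process obeying Assumption~\ref{ass}, and has $V\le\Omega(\alpha)+\eta$ whenever the marginals are $F_1,\dots,F_K$.
\item[(b)] There is an i.i.d.\ sequence of vectors with these marginals on which, for every $n$, any rule covering the grand total with probability at least $1-\alpha$ has
\[
V\ge\Omega(\alpha)-10\sigma\alpha^{-1/2}K^{-1/3}.
\]
\item[(c)] Let $F_k=F$ for all $k$, and fix $n$. For each $K$, take a rule satisfying \eqref{eq:goal} for all $c\in\{0,1\}^K$ and all i.i.d.\ sequences of vectors. If all $Z_{j,k}$ are independent with law $F$, then $\liminf_{K\to\infty}V\ge\Omega(\alpha)$.
\item[(d)] If each $F_k$ has a symmetric unimodal density and $\alpha\le1/2$, then $\Omega(\alpha)=\omega(\alpha,\alpha)$, so no mixture is needed.
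\end{enumerate}
\end{theorem}

Parts (a) and (b) identify $\Omega(\alpha)$ as the minimax width over the dependence between circuits as $K$ grows. They include discrete and skewed marginals. Part (c) shows that this width is needed even when the circuits are independent. In a large enough network, a rule cannot exclude a small dependent group of circuits, and that group might be a substation. The proof is in Appendix~\ref{app:eff}.

\section{Numerical Illustration}\label{sec:num}

The figures in this section are evaluations of the formulas above. We report no experiments.

Take $\alpha=0.1$ and $W=1$. Condition \eqref{eq:old} permits a positive nominal level only for $n$ above roughly $6.6\times10^5$, whereas \eqref{eq:new} permits $\hat\alpha=0.05$ at $n=32{,}400$. At $n=10^6$, the permitted levels are $0.011$ and $0.098$ respectively.

Table~\ref{tab} compares limiting widths. The network studied by \citet{zz} has $245$ circuits, about five per substation.

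\begin{table}[h]
\centering
\caption{Expected half-width as $n\to\infty$, for independent standard Gaussian residuals, zero forecasts and $\alpha=0.1$. Both versions of \texttt{TFCP} use their optimal offsets.}\label{tab}
\begin{tabular}{llc}
\toprule
Method & Guaranteed aggregates & Half-width\\
\midrule
Marginal quantile & single circuits & 1.64\\
\texttt{TFCP} & all & 1.75\\
\texttt{HPCP}, 2 circuits per substation & within a substation & 1.95\\
\texttt{TFCP} with $\xi=1$ & all & 2.06\\
\texttt{HPCP}, 5 circuits per substation & within a substation & 2.31\\
Joint coverage, $K=245$ & all & 3.52\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Validity after aggregation does not require knowledge of the hierarchy. Calibrating the mean overshoot extends the guarantee of \citet{zz} to every nonnegative weighted sum and reduces their correction to the optimal order. It also attains the least possible expected width in large networks.

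Three limitations remain. ($i$) The improvement comes from a new calibration rule, and we do not sharpen the analysis of \texttt{HPCP} itself. For a known hierarchy, \texttt{HPCP} can be narrower, for example with heavy tails or nearly identical sibling circuits. ($ii$) The optimal width uses randomization and a tuning that depends on the marginals, although validity needs neither. ($iii$) Hierarchies estimated from the calibration data are covered on average over time, rather than at each individual window.

\appendix

\section{Proof of Theorem~\ref{thm:val}}\label{app:val}

We first record two covariance bounds and then prove a scalar version of the theorem.

\begin{lemma}\label{lem:cov}
Let Assumption~\ref{ass} hold. Let $f$ and $h$ take values in $[0,1]$, and put $H=n^{-1}\sum_{j\le n}f(Z_j)$. Then $\Var H\le v:=(1/4+2W)/n$. If $G$ is $L$-Lipschitz on $[0,1]$, then
\[
|\Cov(G(H),h(Z_{n+1}))|\le2LW/n.
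\]
The factor $2$ can be dropped if $G$ is monotone.
\end{lemma}

\begin{proof}
Suppose $X$ and $X'$ are measurable with respect to a past and a future at lag $k$, and take values in intervals of lengths $a$ and $a'$. Integrating $\Cov(\one\{X>s\},\one\{X'>t\})$ over $s,t$ gives $|\Cov(X,X')|\le aa'w_k$. The variance bound follows.

Next, write $G(H)-G(0)$ as the sum over $j\le n$ of the increments
\[
G\Big(\frac1n\sum_{i\le j}f(Z_i)\Big)-G\Big(\frac1n\sum_{i<j}f(Z_i)\Big).
\]
The $j$th increment depends on $Z_1,\dots,Z_j$ and lies in $[-L/n,L/n]$. Its covariance with $h(Z_{n+1})$ is thus at most $2Lw_{n+1-j}/n$ in absolute value. If $G$ is monotone, the increment has a fixed sign and this bound halves. Summing over $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let Assumption~\ref{ass} hold. Let $s_j=s(Z_j)$ for a measurable function $s\ge0$, and put $\bar s=n^{-1}\sum_{j\le n}s_j$. For every $\beta>0$,
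\[
\P(s_{n+1}>\xi\bar s/\beta)\le\beta+\frac{5/4+19W}{n\beta}.
\]
\end{lemma}

\begin{proof}
Put $f_x(t)=\min\{1,xt\}$ for $0\le x<\infty$, and $f_\infty(t)=\one\{t>0\}$. Given the data, the event has probability $f_{\hat x}(s_{n+1})$, where $\hat x=\beta/\bar s\in(0,\infty]$. The function $\phi(x)=\E f_x(s_1)$ is continuous and nondecreasing on $[0,\infty]$, with $\phi(0)=0$. If $\phi(\infty)\le\beta$, the claim is immediate.

\emph{Step 1: truncation levels.} Otherwise, let $I\ge1$ be the least integer with $2^I\beta\ge\phi(\infty)$. Choose finite $x_0<\dots<x_{I-1}$ with $\phi(x_i)=2^i\beta$, and set $x_I=\infty$. Define
\[
h_i=f_{x_i}(s_{n+1}),\qquad H_i=\frac1n\sum_{j\le n}f_{x_i}(s_j).
\]
Then $\E h_i=\E H_i\le2^i\beta$, with equality for $i<I$. For $i<I$ we also have $H_i\le x_i\bar s$, so $\hat x>x_i$ implies $H_i<\beta$. With $\psi=f_{\min\{\hat x,x_1\}}(s_{n+1})$, monotonicity in $x$ gives
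\begin{equation}\label{eq:peel}
f_{\hat x}(s_{n+1})\le\psi+\sum_{i=1}^{I-1}(h_{i+1}-h_i)\one\{H_i<\beta\}.
\end{equation}

\emph{Step 2: the main term.} Put $\mu=H_0/\beta$, $g=h_0\one\{h_0<1\}$ and $r(\mu)=\min\{(1-\mu)^2,|1-\mu|\}$. We claim that
\begin{equation}\label{eq:tangent}
\psi\le h_0+g(1-\mu)+h_1r(\mu).
\end{equation}
This is clear if $h_0=1$. If $h_0<1$, then $g=h_0=x_0s_{n+1}$, and $\mu\psi\le g$. Indeed, $\mu\le x_0\bar s/\beta$ always holds, and $\psi\le\beta s_{n+1}/\bar s$ when $\bar s>0$. For $\mu\le2$ it follows that
\[
\psi-g(2-\mu)\le\psi-\mu\psi(2-\mu)=\psi(1-\mu)^2\le h_1r(\mu).
\]
For $\mu>2$ we have $\psi\le g\le h_1$, so $\psi-g(2-\mu)\le g(\mu-1)\le h_1r(\mu)$. This proves \eqref{eq:tangent}.

Since $\E\mu=1$, Lemma~\ref{lem:cov} gives $\E[g(1-\mu)]\le W/(n\beta)$. The function $r$ is $2$-Lipschitz and $\E r(\mu)\le v/\beta^2$. The same lemma therefore gives $\E[h_1r(\mu)]\le2\beta\cdot v/\beta^2+4W/(n\beta)$. Hence
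\[
\E\psi\le\beta+\frac{2v}\beta+\frac{5W}{n\beta}.
\]

\emph{Step 3: the remaining terms.} For $1\le i<I$, let
\[
G_i(t)=\min\Big\{1,\frac{(2^i\beta-t)_+^2}{(2^i-1)^2\beta^2}\Big\}\ge\one\{t<\beta\}.
\]
This function is monotone with Lipschitz constant $2/((2^i-1)\beta)$, and $\E G_i(H_i)\le v/((2^i-1)\beta)^2$. Also, $h_{i+1}-h_i$ lies in $[0,1]$ and has mean at most $2^i\beta$. By Lemma~\ref{lem:cov}, the sum in \eqref{eq:peel} has expectation at most
\[
\frac v\beta\sum_{i\ge1}\frac{2^i}{(2^i-1)^2}+\frac{2W}{n\beta}\sum_{i\ge1}\frac1{2^i-1}\le\frac{3v}\beta+\frac{4W}{n\beta}.
\]
The total is $\beta+5v/\beta+9W/(n\beta)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
By construction,
\begin{equation}\label{eq:reduce}
Y_{n+1}-\hat U\le S_{n+1}^+-\xi A^+/\alpha_+.
\end{equation}
Let $s_j=c^\top S_j^+$, so that $\bar s=c^\top A^+$. By \eqref{eq:reduce}, the event $c^\top Y_{n+1}>c^\top\hat U$ implies $s_{n+1}>\xi\bar s/\alpha_+$. Lemma~\ref{lem:scalar} bounds its probability by $\alpha_++D/(4n\alpha_+)$. The lower side is symmetric, and \eqref{eq:main} follows.

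If $n\ge4D/\alpha^2$ and equality holds in \eqref{eq:new}, then $\hat\alpha\ge\alpha/2$. The right side of \eqref{eq:main} is then $\hat\alpha+D/(n\hat\alpha)\le\alpha$. Decreasing $\hat\alpha$ only widens the intervals.
\end{proof}

For Remark~\ref{rem:nonlin}, suppose $g(Y_{n+1})>g(\hat U)$. The mean value theorem gives $d^\top(Y_{n+1}-\hat U)>0$ for some $d$ with $c\le d\le\kappa c$. By \eqref{eq:reduce}, $\kappa s_{n+1}>\xi\bar s/\alpha_+$. Apply Lemma~\ref{lem:scalar} with $\beta=\kappa\alpha_+$, and treat the lower side in the same way.

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
Let $(\zeta_t)$ be i.i.d.\ with the given law. Put $\ell=\lceil4n\alpha_0\rceil$, $\pi=2W/\ell^2$ and $\rho=(n+\ell)\pi$. The hypotheses give
\[
\ell\le\min\{n,5n\alpha_0\},\qquad\rho\le\frac{W}{4n\alpha_0^2}\le\frac18.
\]
Since the intervals are bounded, we can choose $z_1,\dots,z_\ell$ successively so that the rule, applied to $(\zeta_1,\dots,\zeta_{n+1-i},z_1,\dots,z_{i-1})$, misses $z_i$ with probability at least $6/7$.

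Mark each integer time independently with probability $\pi$. If none of the times $t-\ell+1,\dots,t$ is marked, set $Z_t=\zeta_t$. Otherwise set $Z_t=z_i$, where $t-i+1$ is the latest marked time up to $t$. This process is stationary.

Erasing all marks up to time $j$ makes $(Z_t)_{t\ge j+k}$ independent of the original $(Z_t)_{t\le j}$. It changes the former sequence with probability at most $(\ell-k)_+\pi$. Thus $w_k\le(\ell-k)_+\pi$, and $\sum_kw_k\le\pi\ell^2/2=W$.

The variables $Z_1,\dots,Z_{n+1}$ depend on the marks at $n+\ell$ times. With probability at least $1-\rho$ none of these is marked, and the conditional miscoverage is then $\alpha_0$. For each $i\le\ell$, with probability at least $\pi(1-\rho)$ the only marked one is $n+2-i$, and the conditional miscoverage is then at least $6/7$. Since $(n+\ell)\alpha_0\le\ell/2$, the miscoverage is at least
\[
\alpha_0-(n+\ell)\pi\alpha_0+\frac34\ell\pi\ge\alpha_0+\frac{\ell\pi}4=\alpha_0+\frac W{2\ell}\ge\alpha_0+\frac W{10n\alpha_0}.\qedhere
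\]
\end{proof}

To see that Algorithm~\ref{alg} can use its full nominal level, take independent symmetric signs $Z_j$, zero offsets and $\alpha_\pm\le1/4$. The probability of an upper miss is
\[
\tfrac12\E\min\{1,\alpha_+/A^+\}\ge\tfrac12\E[4\alpha_+(1-A^+)]=\alpha_+.
\]
The lower side is symmetric, so the miscoverage is at least $\hat\alpha$.

\section{Proof of Theorem~\ref{thm:change}}\label{app:change}

\begin{proof}
We use a logarithmic potential, as is common in online learning. Fix $c\ne0$ and one side, with level $\beta$, and omit the superscript $\pm$. For $e>0$, put $s_j=c^\top S_j+e$ and $a_j=c^\top A_j+e$. Then $(1+\gamma)a_j=a_{j-1}+\gamma s_j$.

By concavity of the logarithm and the inequality $1/\log(1+z)\le1/z+1/2$, every $x\ge0$ satisfies
\[
\min\{1,\beta x\}\le\frac{\log(1+\gamma x)}{\log(1+\gamma/\beta)}\le\frac{\beta+\gamma/2}\gamma\log(1+\gamma x).
\]
Taking $x=s_j/a_{j-1}$ and using $\log(1+\gamma)\le\gamma$, we obtain
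\begin{equation}\label{eq:pot}
\min\Big\{1,\frac{\beta c^\top S_j}{c^\top A_{j-1}+e}\Big\}\le\Big(\beta+\frac\gamma2\Big)\Big(1+\frac1\gamma\log\frac{a_j}{a_{j-1}}\Big).
\end{equation}

(a) Extend $(Z_j)$ to a two-sided stationary sequence, and let $A_j^*=\gamma\sum_{i\ge0}(1+\gamma)^{-i-1}S_{j-i}$. This sequence is stationary and obeys the same recursion as $A_j$, so \eqref{eq:pot} holds for it. The logarithms $\log(c^\top A_j^*+e)$ are bounded, so their increments have mean zero. Taking expectations at $j=n+1$ and letting $e\downarrow0$ gives
\[
\P\big(c^\top S_{n+1}>\xi_{n+1}c^\top A_n^*/\beta\big)\le\beta+\gamma/2.
\]
Since $A_0^*\le B=A_0$, we have $A_n^*\le A_n$. As in \eqref{eq:reduce}, a miss on this side implies the displayed event. Adding the two sides gives $\hat\alpha+\gamma$.

(b) Apply \eqref{eq:pot} pathwise with $c=c_j$ and $e=\epsilon c_j^\top B$. Windows with $c_j=0$ are never missed. The left side of \eqref{eq:pot} bounds the conditional probability of a miss on this side given $(Z_1,\dots,Z_j,c_j)$. When $\xi_j=1$, it bounds the indicator of that miss.

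On each of the $N$ runs where $c_j$ equals a constant $c$, the logarithms telescope. Their sum is at most $\log(1+1/\epsilon)$, because $\epsilon c^\top B\le a_j\le(1+\epsilon)c^\top B$ for all $j$. Sum over the runs and the two sides, and take expectations in the randomized case.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

Write $\mu=\int_0^1Q$. The function $\Omega$ is finite, nonnegative, nonincreasing and convex on $(0,\infty)$, and hence continuous.

\begin{proof}[Proof of (a)]
Choose $\alpha'<\alpha$ and a finitely supported pair $(p,q)$ with $\E(p+q)\le2\alpha'$ and $\E\omega(p,q)\le\Omega(\alpha)+\eta$. Draw it independently of the data. If $p+q\le1$, use the tuning \eqref{eq:tune}. Its expected width is $\omega(p,q)$ and its nominal miscoverage is $(p+q)/2$.

If $p+q>1$, use the tuning for $(p,1-p)$ with probability $1-p$, the tuning for $(1-q,q)$ with probability $1-q$, and a zero-width interval otherwise. We have
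\[
(1-p)\omega(p,1-p)=m^+(p)-\mu,\qquad(1-q)\omega(1-q,q)=\mu-m^-(q),
\]
so the expected width is again $\omega(p,q)$. Counting the zero-width interval as a miss, the nominal miscoverage is $(1-p)/2+(1-q)/2+(p+q-1)=(p+q)/2$.

Only finitely many levels occur, so \eqref{eq:main} bounds the miscoverage by $\alpha'+O(1/n)$, uniformly in $c$ and in the process. This is at most $\alpha$ for large $n$.
\end{proof}

For the lower bounds we may assume $\Omega(\alpha)>0$, which implies $\sigma>0$. Both rest on the following least favorable law.

\begin{lemma}\label{lem:lf}
There are $\lambda>0$ and a random vector $Z$ with marginals $F_1,\dots,F_K$ with the following properties. Its coordinates are independent given a countably valued variable $\Theta$, and identically distributed given $\Theta$ if the marginals agree. Moreover, with $\bar Z=K^{-1}\sum_kZ_k$, every possibly empty random interval $J$ independent of $Z$ satisfies
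\[
\E|J|\ge\Omega(\alpha)-10\sigma\alpha^{-1/2}K^{-1/3}-\lambda\{\P(\bar Z\notin J)-\alpha\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a supporting line.} Let $-\lambda\le0$ be a subgradient of $\Omega$ at $\alpha$. For all $p,q\in(0,1]$,
\[
\omega(p,q)\ge\Omega\Big(\frac{p+q}2\Big)\ge\Omega(\alpha)+\lambda\alpha-\lambda\frac{p+q}2.
\]
Define $b=\inf_p\{m^+(p)+\lambda p/2\}$ and $a=\sup_q\{m^-(q)-\lambda q/2\}$. The preceding inequality and the choice $p=q=1$ give
\begin{equation}\label{eq:ab}
\Omega(\alpha)+\lambda\alpha\le b-a\le\lambda.
\end{equation}
In particular, $\lambda>0$ and $a<b$.

Let $X=Q(\tau)$ with $\tau$ uniform on $(0,1)$. Its standard deviation is at most $\sigma$. By Cauchy--Schwarz, $\omega(p,p)\le2\sigma/\sqrt p$. Hence $\lambda\alpha/2\le\Omega(\alpha/2)\le2\sigma\sqrt{2/\alpha}$, and so $\lambda\le6\sigma\alpha^{-3/2}$.

\emph{Step 2: a contraction of $X$ with a uniform component.} Let $\nu$ be $\lambda^{-1}$ times Lebesgue measure on $[a,b]$. By \eqref{eq:ab}, its mass is at most one. For $t<b$, put $p=\nu((t,\infty))$. Then
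\[
\int(x-t)_+\,d\nu(x)=p\Big(b-\frac{\lambda p}2-t\Big)\le p\,(m^+(p)-t)\le\E(X-t)_+.
\]
The resulting inequality is trivial for $t\ge b$. Symmetrically, $\int(t-x)_+\,d\nu(x)\le\E(t-X)_+$ for all $t$.

As in \citet{bj}, complete $\nu$ to a probability law of mean $\mu$ by placing the missing mass at one point $z$. If no mass is missing, then $b=\mu+\lambda/2$ and $a=\mu-\lambda/2$, so the mean is already $\mu$ and any $z$ will do. Let $X'$ have the completed law. Then
\[
\E(X'-t)_+\le\E(X-t)_+\quad(t\ge z),\qquad\E(t-X')_+\le\E(t-X)_+\quad(t\le z).
\]
The means agree, so at any given $t$ these two inequalities are equivalent. Thus $X'$ is below $X$ in the convex order. By the theorem of \citet{strassen}, such a pair can be coupled so that $\E[X\mid X']=X'$. We keep $X=Q(\tau)$ by drawing $\tau$ from its conditional law given $X$.

The law of $X'$ dominates $\nu$. Any random interval $J'$ independent of $X'$ therefore has $\P(X'\notin J')\ge(b-a-\E|J'|)/\lambda$. By \eqref{eq:ab},
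\begin{equation}\label{eq:flat}
\E|J'|\ge\Omega(\alpha)-\lambda\{\P(X'\notin J')-\alpha\}.
\end{equation}

\emph{Step 3: realizing $X'$ as an average.} Put $\delta=\sigma\alpha^{-1/2}K^{-1/3}$ and $\Theta=\lfloor X'/\delta\rfloor$. Given $X'$, draw $\tau_1,\dots,\tau_K$ independently from the conditional law of $\tau$ given $\Theta$, and set $Z_k=F_k^{-1}(\tau_k)$. Each $\tau_k$ is uniform, so $Z_k$ has law $F_k$. Furthermore,
\[
\E[\bar Z\mid\Theta]=\E[X\mid\Theta]=\E[X'\mid\Theta],
\]
which lies within $\delta$ of $X'$, and $\E\Var(\bar Z\mid\Theta)\le\sigma^2/K$. Chebyshev's inequality gives $\P(|\bar Z-X'|>2\delta)\le\alpha K^{-1/3}$.

We may realize $J$ independently of $(Z,X')$. Let $J'$ be its closed $2\delta$-neighborhood. Then $\E|J'|\le\E|J|+4\delta$ and $\P(X'\notin J')\le\P(\bar Z\notin J)+\alpha K^{-1/3}$. Since $\lambda\alpha K^{-1/3}\le6\delta$, the lemma follows from \eqref{eq:flat}.
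\end{proof}

\begin{proof}[Proof of (b)]
Let the windows be independent copies of the vector in Lemma~\ref{lem:lf}. The interval $J=[K^{-1}\sum_k\hat L_k,K^{-1}\sum_k\hat U_k]$ is independent of the test window. It has expected length $V$ and misses the test average with probability at most $\alpha$. The lemma gives the claim.
\end{proof}

\begin{proof}[Proof of (c)]
We hide the least favorable law on a random subset of circuits, a standard device in combinatorial testing \citep{abdl}. Fix $s\ge2$ and $\eta>0$, and let $P_s$ and $\lambda$ come from Lemma~\ref{lem:lf} with $s$ circuits. The law $P_s$ is exchangeable. Since $\Theta$ is countably valued, the conditional law of each coordinate is absolutely continuous with respect to $F$. Hence $P_s\ll F^{\otimes s}$.

Let $\P_0$ be the model in which all entries are independent with law $F$. For a set $G$ of $s$ circuits, let $\P_G$ be the model with i.i.d.\ windows having law $P_s$ on $G$ and independent entries of law $F$ elsewhere. Let $\Lambda_G$ be the likelihood ratio of the calibration data under $\P_G$ against $\P_0$. Let $\Lambda_k$ be the average of $\Lambda_G$ over the sets $G$ containing $k$.

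The calibration history of circuit $k$ has law $F^{\otimes n}$ in every model. Under $\P_0$ and given this history, $\Lambda_k$ is therefore a U-statistic in the other histories with a nonnegative kernel of mean one. The $L^1$ law of large numbers for U-statistics and dominated convergence give
\[
d_K:=\E_0|\Lambda_k-1|\longrightarrow0\qquad(K\to\infty).
\]
By symmetry, $d_K$ does not depend on $k$.

Now choose $G$ uniformly and draw the data from $\P_G$. For nonnegative functions $f_k$ of the calibration data and the rule's randomness,
\begin{equation}\label{eq:change}
\E\Big[\frac1s\sum_{k\in G}f_k\Big]=\frac1K\sum_{k=1}^K\E_0[\Lambda_kf_k].
\end{equation}
Let $E$ be the event that $\Lambda_k>1+\eta$ for some $k\in G$. Taking $f_k=\one\{\Lambda_k>1+\eta\}$ in \eqref{eq:change} gives $\P(E)\le s(1+1/\eta)d_K\to0$.

Let $J$ be empty on $E$, and equal to $[s^{-1}\sum_{k\in G}\hat L_k,s^{-1}\sum_{k\in G}\hat U_k]$ otherwise. Taking $f_k=(\hat U_k-\hat L_k)\one\{\Lambda_k\le1+\eta\}$ in \eqref{eq:change} gives $\E|J|\le(1+\eta)V$, where $V$ is computed under $\P_0$.

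The test residuals on $G$, listed in increasing order of circuit index, have law $P_s$ and are independent of $J$. The rule is valid under each $\P_G$ for $c=\one_G$, so $J$ misses their average with probability at most $\alpha+\P(E)$. Lemma~\ref{lem:lf} now yields
\[
(1+\eta)\liminf_{K\to\infty}V\ge\Omega(\alpha)-10\sigma\alpha^{-1/2}s^{-1/3}.
\]
Let $\eta\downarrow0$ and $s\to\infty$.
\end{proof}

\begin{proof}[Proof of (d)]
Center the marginals at zero. The function $t\mapsto Q(1-t)$ is nonincreasing, convex on $(0,1/2]$ and antisymmetric about $1/2$. Choose $b$ and $\lambda\ge0$ so that $\Delta(t)=Q(1-t)-(b-\lambda t)$ satisfies $\Delta(\alpha)=0$ and $\int_0^\alpha\Delta=0$.

By convexity, $\{t\le1/2:\Delta(t)\le0\}$ is an interval containing $\alpha$. Since the integral vanishes, it also contains a point to the left of $\alpha$. Thus $\Delta$ is first nonnegative and then nonpositive on $(0,\alpha]$, and it is nonnegative on $[\alpha,1/2]$. It follows that $\int_0^p\Delta\ge0$ for $p\le1/2$. For $p>1/2$, antisymmetry gives $\int_{1-p}^p\Delta=(2p-1)\Delta(1/2)\ge0$, so the same conclusion holds.

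Hence $m^+(p)\ge b-\lambda p/2$ for all $p$, with equality at $p=\alpha$. Since $m^-=-m^+$, every admissible random pair has $\E\omega(p,q)\ge2b-\lambda\alpha=\omega(\alpha,\alpha)$.
\end{proof}

\end{document}
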